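# An interior-point trust-region algorithm with quadratic convergence for degenerate subanalytic nonlinear and bilevel programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Karush–Kuhn–Tucker (KKT) reformulation of a bilevel program violates the regularity conditions on which the fast convergence of Newton's method normally rests. We show that fast convergence is possible without them. We give an interior-point trust-region algorithm, using first and second derivatives, for problems with equations, bounds and complementarity constraints. Suppose that the data are $C^2$ and subanalytic (for example, real analytic), the objective is bounded below, and the iterates are bounded. Then, for almost every choice of one perturbation vector and in exact arithmetic, the whole sequence converges Q-quadratically from any interior starting point. Eventually each iteration costs one matrix factorization and a fixed number of gradient evaluations. No constraint qualification, strict complementarity, second-order condition or isolatedness is assumed. The limit is either stationary for the constraint violation, or feasible and asymptotically M-stationary. For bilevel programs with a convex lower level, every strict local minimizer at which the lower level has a Slater point attracts the method under suitable initialization, even if the reformulation has no multiplier there. Accuracy $\varepsilon$ costs $O(\log\log(1/\varepsilon))$ evaluations. We prove that no deterministic method based on derivatives of bounded order can improve this order, or make its leading constant independent of the problem.

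**Keywords:** nonlinear bilevel programming; interior-point method; trust region; degeneracy; quadratic convergence; subanalytic function

**Mathematics Subject Classification:** 90C30, 90C33, 90C51, 65K05, 32B20

## 1. Introduction

In a bilevel program, a leader optimizes subject to the optimal response of a follower. We consider the optimistic problem

$$
\min_{t,y}\ f_u(t,y)\quad\text{s.t.}\quad g_u(t,y)\le0,\qquad y\in\arg\min_{y'}\{f_l(t,y'):g_l(t,y')\le0\}. \tag{1.1}
$$

El-Sobky and Ashry [1] add slack variables, pass to a single-level problem, and apply Newton's method with the scaling of Das [2] and a trust region. Their aim is convergence from any starting point at the quadratic rate of Newton's method, although the usual regularity assumptions fail for (1.1).

Two obstacles remain in [1]. First, the analysis assumes that the scaled constraint Jacobian has full rank and a uniformly bounded pseudo-inverse. Second, the single-level problem omits the sign and complementarity conditions on the follower's multipliers, so it is only a relaxation. For the follower $\min\{y:y\ge0\}$, it admits every $y\ge0$. With these conditions restored, the problem is

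$$
\begin{aligned}
\min\ & f_u(t,y)\\
\text{s.t. }& g_u(t,y)+s_u=0,\quad \nabla_yf_l(t,y)+\nabla_yg_l(t,y)z=0,\quad g_l(t,y)+s_l=0,\\
& s_u,s_l,z\ge0,\quad z^Ts_l=0.
\end{aligned}\tag{1.2}
$$

When the follower has constraints, (1.2) violates the Mangasarian–Fromovitz constraint qualification at every feasible point [3]. It is a special case of

$$
\min\ f(x)\quad\text{s.t.}\quad h(x)=0,\quad v\le x\le w,\quad x^{(i)}x^{(j)}=0\ \ (\{i,j\}\in\mathcal C). \tag{1.3}
$$

Here $x\in\mathbb R^n$, the bounds $v<w$ may be infinite, and $\mathcal C$ is a possibly empty family of disjoint index pairs with $v^{(i)}=v^{(j)}=0$.

Many methods converge fast under weakened regularity. For complementarity constraints, the local results of [4, 5] use a tailored linear independence condition and second-order sufficiency. Strict complementarity is removed for affine scaling in [6], and constraint qualifications are removed for stabilized SQP in [7]. Both keep a second-order condition. The method of [8] needs a Lipschitzian error bound, and the recent Newton method for simple bilevel programs in [9] needs metric subregularity. Deflation [10] treats arbitrary isolated singular roots, but uses derivatives whose order grows with the singularity. Convergence of the whole sequence for semialgebraic data is proved in [11] under a qualification condition.

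This paper shows that for subanalytic data, global convergence at a quadratic rate needs none of these conditions. Under the assumptions of Section 3.1, and for almost every value of a perturbation vector, we prove the following.

- The iterates converge Q-quadratically, with bounded work per iteration (Theorem 3.1).
- The limit is stationary for the constraint violation, or feasible and asymptotically M-stationary. A feasible limit is M-stationary under a condition of Mangasarian–Fromovitz or constant rank type (Theorem 3.2).
- Every strict local minimizer attracts the suitably initialized method, whether or not multipliers exist there (Theorem 3.3).

The work per iteration depends on the problem. Theorem 3.4 shows that this is unavoidable, already for analytic problems in two variables.

Several ingredients come from earlier work. Penalty-barrier paths and their extrapolation go back to Fiacco and McCormick [12], and generic perturbation of a homotopy to [13]. The closest idea is the power series endgame of Morgan, Sommese and Wampler [14], which estimates the singular endpoint of a homotopy path by interpolation in a fractional power of the parameter. Stoer, Wechs and Mizuno [15] use the square root of the parameter to obtain fast convergence for degenerate linear complementarity problems. Tame geometry is applied to central paths in [16], and Basu and Mohammad-Nezhad [17] study the power substitution that makes the semidefinite central path analytic. The complementarity penalty and its second-order analysis follow [5, 18].

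The contribution here is a globally convergent algorithm that finds adequate exponents by itself, a proof that it attains the quadratic rate with bounded work, and the matching lower bound. To our knowledge, no such rate was known even for general analytic problems without constraints.

Vector and matrix norms are Euclidean, and the columns of $\nabla h$ are the gradients of the components of $h$. We write $\ell(x,\lambda)=f(x)+\lambda^Th(x)$ and

$$
G=\{x:v\le x\le w\},\qquad c(x)=\sum_{\{i,j\}\in\mathcal C}x^{(i)}x^{(j)},\qquad D=\{x\in G:c(x)=0\}.
$$

Section 2 describes the algorithm. Section 3 contains the convergence theory and the lower bound. Section 4 applies the results to (1.1), and Section 5 concludes.

## 2. An interior-point trust-region algorithm with extrapolation

### 2.1. The merit function and the Newton matrix

Fix $a\in\mathbb R^n$. For $x\in\operatorname{int}G$ and $\mu>0$, put

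$$
b(x)=\tfrac12\|x\|^2-\sum_i\log(x^{(i)}-v^{(i)})-\sum_i\log(w^{(i)}-x^{(i)}),
$$

$$
\Phi(x,\mu)=f(x)+\frac{\|h(x)\|^2}{2\mu}+\frac{c(x)}{\mu^3}+\mu^3b(x)-\mu^4a^Tx. \tag{2.1}
$$

Terms that contain an infinite bound are omitted throughout, and $\Phi=+\infty$ outside $\operatorname{int}G$. Let

$$
F=\nabla_x\Phi,\qquad B=\nabla_x^2\Phi .
$$

If $G$ is the nonnegative orthant and $\mathcal C$ is empty, then on bounded sets $F=0$ gives $\operatorname{diag}(x)\nabla_x\ell(x,\lambda)=O(\mu^3)$ with $h(x)=\mu\lambda$. This is a perturbed form of the scaled system in [1, 2].

For an integer $m\ge1$, we call $x\in\operatorname{int}G$ **$m$-centered at $\mu$** if

$$
\|F(x,\mu)\|\le\mu^m\qquad\text{and}\qquad M:=B(x,\mu)+\mu^mI\succ0. \tag{2.2}
$$

The second condition is tested by a Cholesky factorization, which is reused for the next step.

### 2.2. Trust-region technique

Let $P(x)$ be the diagonal matrix with entries $\min\{1,x^{(i)}-v^{(i)},w^{(i)}-x^{(i)}\}^{1/2}$, and fix $\delta_{\max}>0$. Centered points are found by a standard trust-region iteration.

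**Algorithm 2.1** (Centering). Given $x\in\operatorname{int}G$, $\mu$ and $m$, set $\delta=\delta_{\max}$.

*Step 1.* If $x$ is $m$-centered at $\mu$, return $x$.

*Step 2.* Let $d$ minimize $(PF)^Td+\frac12d^TPBPd$ subject to $\|d\|\le\delta$. Let $Pred$ be minus the minimal value, and let $Ared=\Phi(x,\mu)-\Phi(x+Pd,\mu)$.

*Step 3.* If $Ared\ge Pred/2$, replace $x$ by $x+Pd$ and $\delta$ by $\min\{2\delta,\delta_{\max}\}$. Otherwise halve $\delta$. Go to Step 1.

### 2.3. The extrapolation step and the main algorithm

To pass from $\mu$ to $\mu^2$, we sample the path $F=0$ at parameters very close to $\mu$, where one Newton matrix serves for all samples. We then extrapolate in the variable $\mu^{1/q}$.

**Algorithm 2.2** (Extrapolation). Given an integer $q\ge1$ and a point $x$ that is $m$-centered at $\mu$, let $M$ be as in (2.2).

*Step 1.* Set $J=5qm$, $\tau=\mu^{1/q}$, and $\tau_j=\tau(1+j\mu^m)$ for $j=0,\dots,J$.

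*Step 2.* For each $j$, start from $x'=x$ and repeat $m(J+5)$ times

$$
x'\leftarrow x'-M^{-1}F(x',\tau_j^q). \tag{2.3}
$$

Call the result $x^{[j]}$. If an iterate leaves $\operatorname{int}G$, report failure.

*Step 3.* Return the value $x^+$ at $\tau^2$ of the polynomial of degree at most $J$ that interpolates the pairs $(\tau_j,x^{[j]})$.

Suitable values of $q$ and $m$ are not known in advance. They are changed whenever a step is rejected.

**Algorithm 2.3** (Main algorithm).

*Step 0.* Choose $x_s\in\operatorname{int}G$, $\mu_0\in(0,1)$ and an integer $m_0\ge1$. Set $(q,m)=(1,m_0)$, $\Delta_0=\infty$ and $k=0$. Obtain $x_0$ from $(x_s,\mu_0,m)$ by Algorithm 2.1.

*Step 1.* Apply Algorithm 2.2 at $(x_k,\mu_k)$.

*Step 2 (acceptance).* Suppose it returns a point $x^+$ that is $m$-centered at $\mu_k^2$ and satisfies

$$
\|x^+-x_k\|\le\min\{\delta_{\max},\ \mu_k^{1/m},\ \Delta_k\}. \tag{2.4}
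$$

Then set $x_{k+1}=x^+$, $\mu_{k+1}=\mu_k^2$ and $\Delta_{k+1}=m\|x_{k+1}-x_k\|^2$, and go to Step 4.

*Step 3 (rejection).* Replace $(q,m)$ by $(q+1,m)$ if $q<m$, and by $(1,m+1)$ otherwise. Set $\mu_{k+1}=\mu_k/2$ and $\Delta_{k+1}=\infty$. Obtain $x_{k+1}$ from $(x_k,\mu_{k+1},m)$ by Algorithm 2.1.

*Step 4.* Increase $k$ by one and go to Step 1.

Each $x_k$ is $m$-centered at $\mu_k$ for the current $m$, and $\mu_k\to0$.

## 3. Global convergence theory

### 3.1. General assumptions

**[A1]** The functions $f$ and $h$ are $C^2$ on an open set containing $G$. Their restrictions to each compact box in $G$ have subanalytic graphs.

**[A2]** The function $f$ is bounded below on $G$.

**[A3]** The sequence $\{x_k\}$ is bounded.

Real analytic functions and $C^2$ semialgebraic functions satisfy A1. Assumption A2 can always be arranged by replacing $f$ with $e^f$. Assumption A3 is automatic when all bounds are finite.

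We call a set or function *definable* if it is globally subanalytic. We use three standard facts [19, 20].

**(T1)** Semialgebraic sets and bounded subanalytic sets are definable. So is every set described from definable sets by a first-order formula. In particular, derivatives and parametric infima and suprema of definable functions are definable.

**(T2)** A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable subset of $(0,1)\times\mathbb R^n$ with finite fibers is, over some interval $(0,\bar\mu)$, a finite union of graphs of definable maps.

**(T3)** For small $\mu$, a definable function $\varphi:(0,1)\to\mathbb R$ equals a convergent Puiseux series $\sum_{j\ge j_0}c_j\mu^{j/q}$, with integers $j_0$ and $q\ge1$. In particular, if $\varphi>0$, then $\mu^\alpha<\varphi(\mu)<\mu^{-\alpha}$ for some integer $\alpha$ and all small $\mu$.

The maps $F$ and $B$ contain no logarithms. Under A1 they are therefore definable when $x$ is restricted to a ball.

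### 3.2. Technical lemmas

The first lemma shows that the algorithm is well defined.

**Lemma 3.1.** *Under A1 and A2, Algorithm 2.1 terminates. It never increases $\Phi(\cdot,\mu)$, and its steps have length at most $\delta_{\max}$.*

*Proof.* The initial sublevel set of $\Phi(\cdot,\mu)$ is a compact subset of $\operatorname{int}G$. On it, $\|P\|\le1$ and $P^{-1}$ is bounded.

At a point of this set that is not centered, either $\|F\|>\mu^m$ or $B$ has an eigenvalue at most $-\mu^m$. A gradient direction or a direction of negative curvature then gives $Pred\ge\kappa\delta^2$ for all small $\delta$, uniformly, with $\kappa>0$. Since $Pred$ is nondecreasing in $\delta$, it is always positive, and the iterates stay in the sublevel set.

Taylor's theorem gives $|Ared-Pred|=o(\delta^2)$ uniformly. Hence all steps with small $\delta$ are accepted, and $\delta$ stays bounded away from zero. Each accepted step therefore lowers $\Phi$ by a fixed amount, which forces termination. □

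Next we describe the solutions of $F=0$.

**Lemma 3.2.** *Under A1 there is a Lebesgue null set $\mathcal N\subset\mathbb R^n$, depending only on problem (1.3), with the following property. For $a\notin\mathcal N$ and $R>0$, there are an integer $q_*\ge1$ and finitely many maps $\xi$, called branches, such that for all small $\mu$:*

1. *the zeros of $F(\cdot,\mu)$ of norm at most $R$ are exactly the points $\xi(\mu)$;*
2. *the matrix $B_\mu:=B(\xi(\mu),\mu)$ is nonsingular;*
3. *$\xi(\mu)=\psi(\mu^{1/q_*})$, where $\psi$ is holomorphic near $0$;*
4. *$\|\xi(\mu)-\xi(0)\|=(\omega+o(1))\mu^\sigma$, where $\xi(0):=\psi(0)$ and $\omega,\sigma>0$ depend on the branch.*

*Proof.* Write $F=F_0-\mu^4a$, with $F_0$ independent of $a$. The map $F(\cdot,\mu)$ has a zero with singular $B$ exactly when $a$ is a critical value of the $C^1$ map $\mu^{-4}F_0(\cdot,\mu)$. The set of such pairs $(a,\mu)$ is $\sigma$-compact, and Sard's theorem shows that its section at each $\mu$ is null. By Fubini's theorem, its section at $a$ is null for all $a$ outside a null set $\mathcal N$. We add $0$ to $\mathcal N$.

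Let $a\notin\mathcal N$. The values $\mu\in(0,1)$ that admit a singular zero of norm at most $R$ form a definable null set, which is finite by (T2). For small $\mu$, the zeros of norm at most $R$ are therefore isolated. They also form a compact set, because $\|F(x,\mu)\|\to\infty$ as $x$ approaches a boundary point of $G$. So they are finite in number. Now (T2) and (T3) give 1–3, with $q_*$ a common denominator of the exponents.

If a branch were constant, equal to $\bar x$, the Laurent polynomial $\mu\mapsto F(\bar x,\mu)$ would vanish identically. Its coefficient of $\mu^4$ is $-a\ne0$. This proves 4. □

For the rest of this subsection we assume A1 and fix $a\notin\mathcal N$ and $R$. The next lemma says that all degeneracy along the branches is polynomial in $\mu$.

**Lemma 3.3.** *There are positive integers $\alpha,\beta,m_1$, with $\beta\ge\alpha+2$ and $\beta\ge\sigma$ for every branch, such that the following hold for all small $\mu$.*

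*(a) On every branch, $\|B_\mu\|\le\mu^{-\alpha}$ and $\|B_\mu^{-1}\|\le\mu^{-\alpha}$.*

*(b) If $\|x-\xi(\mu)\|\le\mu^\beta$ and $|\nu-\mu|\le\mu^\beta$, then $x\in\operatorname{int}G$ and $\|B(x,\nu)-B_\mu\|\le\mu^{\alpha+2}$.*

*(c) If $x\in\operatorname{int}G$, $\|x\|\le R$ and $\|F(x,\mu)\|\le\mu^{m_1}$, then $\|x-\xi(\mu)\|\le\mu^{\beta+1}$ for some branch.*

*Proof.* Part (a) follows from (T3).

For (b), take the supremum of all radii $\rho\le\mu/2$ for which the assertion holds with $\rho$ in place of $\mu^\beta$. This is a definable function of $\mu$, and it is positive because $B$ is continuous. By (T3) it exceeds $\mu^\beta$ for every sufficiently large $\beta$.

For (c), take the infimum of $\|F(x,\mu)\|$ over the points $x\in\operatorname{int}G$ with $\|x\|\le R$ that lie at distance at least $\mu^{\beta+1}$ from every $\xi(\mu)$. It is positive, by compactness and the blow-up of $F$ at the boundary. Its minimum with $1$ is definable, and so exceeds some $\mu^{m_1}$. □

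The following lemma is the main estimate. It is essential that its threshold $\bar\mu$ does not depend on $m$.

**Lemma 3.4.** *There is $\bar\mu>0$ with the following property. Let $q=q_*$, $m\ge\max\{q_*,2\beta+2\}$ and $\mu\le\bar\mu$. Let $x$ be $m$-centered at $\mu$, with $\|x-\xi(\mu)\|\le\mu^{\beta+1}$ for a branch $\xi$. Then Algorithm 2.2 returns a point $x^+$ that is $m$-centered at $\mu_+=\mu^2$, and*

$$
\|x^+-\xi(\mu_+)\|\le\mu_+^{\beta+1},\qquad \tfrac12\omega\mu^\sigma\le\|x^+-x\|\le2\omega\mu^\sigma. \tag{3.1}
$$

*Proof.* Take $\bar\mu\le1/100$ so small that Lemmas 3.2 and 3.3 hold on $(0,2\bar\mu]$ and $\|\xi'(\nu)\|\le1/\nu$ there. The last requirement can be met because $\nu\xi'(\nu)\to0$. All further reductions of $\bar\mu$ below are independent of $m$.

*The Newton matrix.* By Lemma 3.3(b), $\|M-B_\mu\|\le2\mu^{\alpha+2}$. All eigenvalues of $B_\mu$ have modulus at least $\mu^\alpha$, and $M\succ0$. Hence

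$$
B_\mu\succ0,\qquad\|M^{-1}\|\le2\mu^{-\alpha}.
$$

Since $B_\nu$ is continuous and nonsingular along the branch, it is positive definite for all $\nu\le\mu$.

*The samples.* Put $\nu_j=\tau_j^q=\mu(1+j\mu^m)^q$. We have $qJ\le5m^3$, and $10m^3\le10^m\le\mu^{-m/2}$. Consequently $\tau_j\le2\tau$, and

$$
0\le\nu_j-\mu\le2qJ\mu^{m+1}\le\mu^{1+m/2},\qquad
\|\xi(\nu_j)-\xi(\mu)\|\le\mu^{m/2}\le\mu^{\beta+1}.
$$

The ball of radius $2\mu^{\beta+1}$ about $\xi(\nu_j)$ thus contains $x$ and lies in the ball of radius $\mu^\beta$ about $\xi(\mu)$. On it, the derivative of the map (2.3) satisfies

$$
\|M^{-1}(M-B(x',\nu_j))\|\le2\mu^{-\alpha}\cdot3\mu^{\alpha+2}\le\mu .
$$

The point $\xi(\nu_j)$ is fixed by this map. So the iteration stays in the ball, does not fail, and gives

$$
\|x^{[j]}-\psi(\tau_j)\|\le\mu^{m(J+5)}. \tag{3.2}
$$

*The extrapolation.* Let $L_j$ be the Lagrange basis polynomials of the nodes. Since $|\tau^2-\tau_i|\le2\tau$ and $|\tau_j-\tau_i|=|j-i|\tau\mu^m$,

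$$
\sum_{j=0}^J|L_j(\tau^2)|\le\sum_{j=0}^J\frac{(2\mu^{-m})^J}{j!\,(J-j)!}=\frac{4^J}{J!}\mu^{-mJ}\le e^4\mu^{-mJ}.
$$

The errors (3.2) therefore change $x^+$ by at most $e^4\mu^{5m}$.

Choose $\rho,C>0$ such that every $\psi$ is holomorphic near the disc $|\zeta|\le\rho$ and bounded by $C$ on it. Reduce $\bar\mu$ so that $4\tau/\rho\le\tau^{4/5}$. By Hermite's remainder formula, the interpolation error for exact data is

$$
\left\|\frac1{2\pi i}\oint_{|\zeta|=\rho}\frac{\psi(\zeta)}{\zeta-\tau^2}\prod_{j=0}^J\frac{\tau^2-\tau_j}{\zeta-\tau_j}\,d\zeta\right\|
\le2C\left(\frac{4\tau}{\rho}\right)^{J+1}\le2C\mu^{4m}.
$$

If also $(2C+e^4)\bar\mu\le1$, we obtain

$$
\|x^+-\xi(\mu_+)\|\le\mu^{4m-1}=\mu_+^{2m-1/2}\le\mu_+^{\beta+1}.
$$

*The new point.* Lemma 3.3 at $\mu_+$ gives $x^+\in\operatorname{int}G$, $B(x^+,\mu_+)\succ0$ and

$$
\|F(x^+,\mu_+)\|\le2\mu_+^{-\alpha}\mu_+^{2m-1/2}\le\mu_+^m .
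$$

So $x^+$ is $m$-centered at $\mu_+$. Finally, $\|x^+-x\|$ differs from $\|\xi(\mu)-\xi(0)\|$ by at most $\|\xi(\mu^2)-\xi(0)\|+2\mu^{\beta+1}$. This is $o(\mu^\sigma)$ uniformly in $m$, which completes (3.1). □

The last lemma is needed for the local theory.

**Lemma 3.5.** *If $\xi(0)$ is feasible for (1.3), then $\Phi(\xi(\mu),\mu)\to f(\xi(0))$ as $\mu\to0$.*

*Proof.* Put $\varphi_1=\frac12\|h\circ\xi\|^2$ and $\varphi_2=c\circ\xi$. These are nonnegative Puiseux series that tend to zero. Hence $\mu\varphi_i'\ge\kappa\varphi_i$ for some $\kappa>0$ and all small $\mu$.

By (T3), also $\mu(f\circ\xi)'\to0$, $\mu(b\circ\xi)'=O(1)$ and $b\circ\xi=O(|\log\mu|)$. The identity $\mu\,\xi'(\mu)^TF(\xi(\mu),\mu)=0$ now gives

$$
\kappa\left(\frac{\varphi_1}{\mu}+\frac{\varphi_2}{\mu^3}\right)\le\frac{\mu\varphi_1'}{\mu}+\frac{\mu\varphi_2'}{\mu^3}=o(1).
$$

So every term of (2.1) other than $f$ tends to zero along the branch. □

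### 3.3. Fundamental convergence theorems

**Theorem 3.1.** *Assume A1–A3 and $a\notin\mathcal N$. Then Algorithm 2.3 rejects only finitely many steps. The sequence $\{x_k\}$ converges to a point $x_*$, and for all large $k$,*

$$
\|x_{k+1}-x_*\|\le3m\,\|x_k-x_*\|^2,
$$

*where $m$ has its final value. Each late iteration uses one evaluation of $B$, one Cholesky factorization, and a fixed number of evaluations of $F$ and triangular solves. The total number of these operations needed to reach $\|x_k-x_*\|\le\varepsilon$ is $O(\log\log(1/\varepsilon))$ as $\varepsilon\to0$, with a constant that depends on the problem and the run.*

*Proof.* Apply the lemmas with $R>\sup_k\|x_k\|$. Suppose that infinitely many steps are rejected. Then the pair $(q_*,m)$ is reached for every large $m$, while $\mu_k\to0$. So there is an index $k$, immediately after a rejection, at which $q=q_*$, $\mu_k\le\bar\mu$, $m\ge\max\{m_1,q_*,2\beta+2\}$, and for every branch

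$$
m\ge\max\{2/\sigma,\ 8/\omega\},\qquad 2\omega\mu_k^\sigma\le\mu_k^{\sigma/2}\le\delta_{\max}.
$$

By Lemma 3.3(c), $x_k$ is within $\mu_k^{\beta+1}$ of some $\xi(\mu_k)$. Lemma 3.4 shows that $x^+$ is centered. It also gives (2.4), because $\Delta_k=\infty$ and $\mu_k^{\sigma/2}\le\mu_k^{1/m}$. So the step is accepted.

By (3.1), the lemma applies again at $x_{k+1}$ with the same branch. The next trial step has length at most

$$
2\omega\mu_k^{2\sigma}\le\frac8\omega\|x_{k+1}-x_k\|^2\le\Delta_{k+1},
$$

and it meets the other two bounds in (2.4) as before. By induction all later steps are accepted, which is a contradiction.

Hence, from some index $k_0$ on, $q$ and $m$ are constant and $\mu_k=\mu_{k_0}^{2^{k-k_0}}$. By (2.4), the step lengths $d_k=\|x_{k+1}-x_k\|$ satisfy

$$
d_k\le\mu_k^{1/m},\qquad d_{k+1}\le md_k^2 .
$$

They are summable, so $x_k$ converges to some $x_*$. Eventually $d_{k+1}\le d_k/4$, and then $\frac23d_k\le\|x_k-x_*\|\le\frac43d_k$. Therefore

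$$
\|x_{k+1}-x_*\|\le\tfrac43md_k^2\le3m\|x_k-x_*\|^2 .
$$

The work before $k_0$ is finite by Lemma 3.1. The work per iteration after $k_0$ is read off from Algorithm 2.2. The bound $\|x_k-x_*\|\le\frac43\mu_k^{1/m}$ then gives the operation count. □

To describe the limit, define for $x\in D$ the closed cone $K(x)$ of all $\gamma\in\mathbb R^n$ that satisfy the following conditions.

- If $i$ is unpaired, or is paired and $x^{(i)}>0$, then $\gamma^{(i)}\ge0$ at a lower bound, $\gamma^{(i)}\le0$ at an upper bound, and $\gamma^{(i)}=0$ otherwise.
- If $\{i,j\}\in\mathcal C$ and $x^{(i)}>0=x^{(j)}$, then $\gamma^{(j)}$ is unrestricted.
- If $\{i,j\}\in\mathcal C$ and $x^{(i)}=x^{(j)}=0$, then either $\gamma^{(i)}\gamma^{(j)}=0$ or both are positive.

Thus $-K(x)$ is the limiting normal cone of $D$. A feasible point is *M-stationary* if $\nabla_x\ell(x,\lambda)\in K(x)$ for some $\lambda$. When $\mathcal C$ is empty, this is the KKT condition.

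**Theorem 3.2.** *Under the assumptions of Theorem 3.1, $x_*\in D$. With $\lambda_k=h(x_k)/\mu_k$,*

$$
\operatorname{dist}\big(\nabla_x\ell(x_k,\lambda_k),K(x_*)\big)=O(\mu_k). \tag{3.3}
$$

*In particular, $\nabla h(x_*)h(x_*)\in K(x_*)$, so $x_*$ is M-stationary for $\frac12\|h\|^2$ on $D$. The point $x_*$ is feasible and M-stationary for (1.3) in each of the following cases:*

*(i) $\nabla h(x_*)\lambda\in K(x_*)$ only for $\lambda=0$;*

*(ii) $h(x_*)=0$, and each set of rows of $\nabla h(x)$ has constant rank near $x_*$.*

At a feasible point, (3.3) is asymptotic M-stationarity in the sense of [21]. For empty $\mathcal C$, condition (i) is the Mangasarian–Fromovitz condition. The rank condition in (ii) holds whenever $h$ is affine.

*Proof.* We drop the index $k$. Put

$$
\gamma^{(i)}=\frac{\mu^3}{x^{(i)}-v^{(i)}}-\frac{\mu^3}{w^{(i)}-x^{(i)}}-\frac{(\nabla c(x))^{(i)}}{\mu^3}.
$$

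Since $\|F\|\le\mu$, we have $\nabla_x\ell(x,\lambda)=\gamma+O(\mu)$. In particular, $\|\gamma\|\le C/\mu$ for some $C>0$. The unpaired components of $\gamma$ meet the conditions of $K(x_*)$ up to $O(\mu^3)$.

Consider a pair $\{i,j\}$, and write $s=x^{(i)}$ and $z=x^{(j)}$, labeled so that $s\ge z$.

Suppose first that $s\ge2C\mu^2$. From $\gamma^{(j)}\ge-C/\mu$ we get $\mu^3/z\ge s/(2\mu^3)$. Hence $z/\mu^3\le2\mu^3/s\le\mu/C$, and

$$
z=O(\mu^4),\qquad\gamma^{(i)}=-\frac{\mu^3}{w^{(i)}-s}+O(\mu).
$$

It follows that the smaller member of each pair always tends to zero, so $x_*\in D$. The last formula also shows that, in this case, $(\gamma^{(i)},\gamma^{(j)})$ meets the conditions of $K(x_*)$ up to $O(\mu)$.

Suppose now that $s<2C\mu^2$. For large $k$ this happens only if both members of the pair vanish at $x_*$. Put $\theta=\mu^3-sz/\mu^3$. Then

$$
(\gamma^{(i)},\gamma^{(j)})=(\theta/s,\ \theta/z)+O(\mu^3),
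$$

which settles the case $\theta\ge0$. If $\theta<0$, test $B+\mu I\succ0$ on the vector with entries $s$ and $-z$ in positions $i$ and $j$. This gives

$$
0<\frac{C'}{\mu}(s^2+z^2)+2\theta
$$

for a constant $C'$. Hence $|\theta|/s\le C's/\mu=O(\mu)$, so $\gamma^{(i)}=O(\mu)$. This proves (3.3).

Multiplying (3.3) by $\mu_k$ and passing to the limit gives $\nabla h(x_*)h(x_*)\in K(x_*)$.

In case (i), this forces $h(x_*)=0$. Moreover $\{\lambda_k\}$ is bounded, since otherwise a limit point of $\lambda_k/\|\lambda_k\|$ would violate (i). Any limit point of $\{\lambda_k\}$ is then a multiplier.

In case (ii), by (3.3) there are vectors $g_k\to\nabla f(x_*)$ such that $g_k+\operatorname{range}\nabla h(x_k)$ meets $K(x_*)$. Choose $\gamma_k$ of minimal support in this intersection. Along a subsequence, its set $Z$ of zero components is constant.

No nonzero vector of $\operatorname{range}\nabla h(x_k)$ vanishes on $Z$. Otherwise we could move $\gamma_k$ along that vector until one more component first became zero, and this stays in $K(x_*)$. So the rows in $Z$ have the same rank as $\nabla h(x_k)$. By (ii), the same holds at $x_*$.

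Choose a nonsingular square submatrix of $\nabla h(x_*)$ of that rank, with rows in $Z$. For large $k$ we can write $\gamma_k=g_k+\nabla h(x_k)\tilde\lambda_k$, with $\tilde\lambda_k$ supported on its columns. Its rows show that $\tilde\lambda_k$ converges, and the limit is a multiplier. □

The next theorem is the counterpart of the local convergence theorem for Newton's method. It does not assume A3 or the existence of multipliers.

**Theorem 3.3.** *Assume A1, A2 and $a\notin\mathcal N$. Let $S$ be a nonempty compact set of feasible points on which $f=f_*$. Suppose that $f>f_*$ at all other feasible points near $S$. Then there are $\rho,\eta,\hat\mu>0$ and an integer $\hat m$ such that, if*

$$
\delta_{\max}\le\rho/2,\quad\mu_0\le\hat\mu,\quad m_0\ge\hat m,\quad
\operatorname{dist}(x_s,S)<\rho,\quad\Phi(x_s,\mu_0)<f_*+\eta,
$$

*then the conclusions of Theorem 3.1 hold with $x_*\in S$. For each small $\mu_0$, the admissible points $x_s$ form a nonempty open set.*

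*Proof.* Choose $R$ so that the ball of radius $R$ contains all points within distance $1$ of $S$. There are finitely many branches. So we can choose $\rho<1/3$ such that, within distance $3\rho$ of $S$, every endpoint $\xi(0)$ belongs to $S$ and every feasible point outside $S$ has $f>f_*$.

There is $\eta>0$ such that, for all small $\mu$,

$$
\Phi(x,\mu)>f_*+\eta\qquad\text{whenever }\rho\le\operatorname{dist}(x,S)\le2\rho. \tag{3.4}
$$

Otherwise, since $b$ is bounded below on bounded sets, a limit of violating points would be a feasible point of this shell with $f\le f_*$. By Lemma 3.1 and (3.4), a run of Algorithm 2.1 that starts at distance less than $\rho$ from $S$ with $\Phi<f_*+\eta$ stays at distance less than $\rho$.

Call $(x,\mu)$ *captured* if $\|x-\xi(\mu)\|\le\mu^{\beta+1}$ for a branch with $\xi(0)\in S$. Take $\hat m=m_1$. For small $\mu$ and $m\ge\hat m$, Lemma 3.3(c) shows that every $m$-centered point at distance less than $\rho$ from $S$ is captured.

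For captured points, Lemmas 3.3 and 3.5 give $f(x)\to f_*$ and $\Phi(x,\mu)\to f_*$, uniformly as $\mu\to0$. The two penalty terms in (2.1) are nonnegative, and $b$ is bounded below. So both penalty terms and $\mu^3b(x)$ tend to zero separately. Halving $\mu$ multiplies each of them by a constant. Hence, for small $\mu$, captured points satisfy

$$
\operatorname{dist}(x,S)<\rho/2,\qquad\Phi(x,\mu/2)<f_*+\eta .
$$

It follows that $(x_0,\mu_0)$ is captured. If $(x_k,\mu_k)$ is captured, then $\operatorname{dist}(x_{k+1},S)<\rho$. This follows from (2.4) after an acceptance, and from (3.4) after a rejection. So $(x_{k+1},\mu_{k+1})$ is captured too. Thus A3 holds and $\operatorname{dist}(x_k,S)\to0$, and Theorem 3.1 applies.

Finally, the conditions on $x_s$ are open. For small $\mu_0$ they hold at $x_s=\bar x+\mu_0^4(x^\circ-\bar x)$, where $\bar x\in S$ and $x^\circ\in\operatorname{int}G$ are fixed. □

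### 3.4. Optimality of the rate

A *method of order $p$* chooses points of $G$ one after another. Each point is a deterministic function of the derivatives of orders $0,\dots,p$ of the data at the earlier points. Its arithmetic work is unrestricted. Algorithm 2.3, with its parameters and choices fixed, is a method of order $2$.

At a regular solution, Newton's method doubles the number of correct digits with each evaluation. The next theorem shows that, without regularity, no fixed factor greater than one can be guaranteed. The proof uses a resisting oracle, in the manner of [22].

**Theorem 3.4.** *Let $p\ge1$ and $\kappa>1$. For every method of order $p$ on $G=[-1,1]^2$, there is a map $h$ into $\mathbb R^2$, analytic near $G$ and with exactly one zero $x_*$ in $G$, such that the following holds. On the problem with $f=0$ and $\mathcal C=\emptyset$, no evaluation point equals $x_*$, and for all large $k$ the $k$-th evaluation point is at distance at least $\exp(-\kappa^k)$ from $x_*$.*

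Thus, for small $\varepsilon$, the method needs at least $\log\log(1/\varepsilon)/\log\kappa$ evaluations to come within $\varepsilon$ of $x_*$.

*Proof.* Put $\bar p=p+1$. For an integer $L\ge1$, define

$$
E=1+(2L+2)\bar pL,\qquad Q=1+(E+3)\bar pL .
$$

Since $Q$ is a polynomial in $L$, we can fix $L$ with $Q^{1/L}<\kappa$. Define further

$$
e_l=3+(L+2)\bar pL+\bar p\sum_{j<l}(e_j+1)\quad(1\le l\le L),\qquad N=1+2(e_L+3)\bar pL .
$$

Write $x=(t,y)$. In this proof, $\|\cdot\|_\infty$ is the supremum norm on the complex polydisc $|t|,|y|\le2$. We maintain real polynomials $u(t,y)$, $\theta(t,y)$ and $r(t)$, initially $y$, $0$ and $t$, and answer the queries according to

$$
h=(u,\ \theta u+r^N).
$$

The queries are grouped into blocks of length $L$, numbered $i=0,1,\dots$. Let $\epsilon_0=1/(100L)$ and $\epsilon_{i+1}=\epsilon_i^Q$. During block $i$, we change $u$ by at most $L\epsilon_i$ in norm, and $r$ and $\theta$ by at most $\epsilon_i$. No change alters an earlier answer. At all times, therefore,

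$$
\|u-y\|_\infty\le\tfrac1{10},\qquad\|r-t\|_\infty\le\tfrac1{10}.
$$

By Cauchy's estimate, $r'$ and $\partial_yu$ differ from $1$ by at most $1/10$ on the unit polydisc. So $r$ has exactly one zero in $[-1,1]$, of modulus at most $1/10$, and $h$ has exactly one zero in $G$.

For a set $I$ of queries $x_j=(t_j,y_j)$, put

$$
W_I(t)=\prod_{j\in I}\left(\frac{r(t)-r(t_j)}4\right)^{\bar p}.
$$

Then $\|W_I\|_\infty\le1$, and $W_I$ vanishes with its first $p$ derivatives at these queries. If $|r(t)|\le|r(t_j)|/2$, the factor of index $j$ has modulus at least $(|r(t_j)|/8)^{\bar p}$.

Consider one block. Write $\epsilon=\epsilon_i$, and let $O$ be the set of queries from earlier blocks. Our induction hypothesis is

$$
\prod_{j\in O}\big(|r(t_j)|/8\big)^{\bar p}\ge\epsilon. \tag{3.5}
$$

It holds for the first block. It implies that $|r(t_j)|\ge8\epsilon$ for $j\in O$, and that $|W_O(t)|\ge\epsilon$ whenever $|r(t)|\le\epsilon$.

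*Step 1: answering the queries.* Number the queries of the block $1,\dots,L$. Call query $l$ *near* if $|r(t_l)|<\epsilon^{l+1}$, and *far* otherwise. We arrange that

$$
|u(x_l)|\ge\epsilon^{e_l}\qquad\text{for every near query }l. \tag{3.6}
$$

If this fails when query $l$ arrives, we add to $u$, before answering, the polynomial

$$
\epsilon\,W_{O\cup\{j<l:\ j\text{ far}\}}\prod_{j<l,\ j\text{ near}}\left(\frac{u-u(x_j)}4\right)^{\bar p}.
$$

It has norm at most $\epsilon$ and preserves all earlier answers. At $x_l$, each far factor has modulus at least $\epsilon^{(L+2)\bar p}$, and each near factor has modulus at least $\epsilon^{(e_j+1)\bar p}$. So the added polynomial has modulus at least $\epsilon^{e_l-1}\ge2\epsilon^{e_l}$ there, and (3.6) now holds.

*Step 2: moving the zero of $r$.* At the end of the block, one of the $L+1$ intervals $[\epsilon^{l+1},\epsilon^l)$, with $L+1\le l\le2L+1$, contains none of the $L$ new values $|r(t_j)|$. Let $A$ be the set of new queries whose value lies below this interval. They are all near. The other new queries satisfy $|r(t_j)|\ge\epsilon^{2L+1}$. If $A$ is empty, we change nothing and go to Step 4.

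Let $W=W_I$, where $I$ consists of all queries so far that are not in $A$. Then $|W(t_j)|\ge\epsilon^E$ for $j\in A$. Choose $s\in[0,\epsilon]$ such that $\tilde r=r+sW$ satisfies

$$
|\tilde r(t_j)|\ge\epsilon^{E+2}\qquad(j\in A).
$$

This is possible because each $j$ excludes an interval of length at most $2\epsilon^2$, and $2L\epsilon^2<\epsilon$.

*Step 3: hiding the change.* Write $\tilde r^N-r^N=sWT$, where $T=\sum_{j=0}^{N-1}\tilde r^{\,j}r^{N-1-j}$. Let $T_0$ be the Hermite interpolant of $T$ at the nodes $t_j$, $j\in A$, each repeated $\bar p$ times. Its degree is less than $\bar pL$.

The nodes lie within $\epsilon/2$ of the zero of $r$. On the disc of radius $\epsilon$ about that zero, $|T|\le N(3\epsilon)^{N-1}$. So the divided differences of order $n'$ are at most $N(3\epsilon)^{N-1}(2/\epsilon)^{n'}$ in modulus. Newton's interpolation formula and $\epsilon\le1/100$ give

$$
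\|T_0\|_\infty\le\bar pL\,N(3\epsilon)^{N-1}(6/\epsilon)^{\bar pL}\le\epsilon^{(N-1)/2-2\bar pL}.
$$

Put $Y=\prod_{j\in A}(1-u/u(x_j))^{\bar p}$ and $V=(1-Y)/u$. Both are polynomials in $u$. By (3.6) and the maximum principle on the disc $|u|\le3$,

$$
\|V\|_\infty\le(4\epsilon^{-e_L})^{\bar pL}\le\epsilon^{-(e_L+1)\bar pL}.
$$

Set $\tilde\theta=\theta-sWT_0V$. The choice of $N$ gives $\|\tilde\theta-\theta\|_\infty\le\epsilon$. Replacing $(r,\theta)$ by $(\tilde r,\tilde\theta)$ changes the second component of $h$ by

$$
sW\,\big[(T-T_0)+T_0Y\big].
$$

This vanishes with its first $p$ derivatives at every query made so far. The factor $W$ ensures this outside $A$, and the bracket ensures it on $A$.

*Step 4: conclusion.* The values $r(t_j)$, $j\in O$, are unchanged, and every new query now has $|r(t_j)|\ge\epsilon^{E+2}$. Hence (3.5) holds for the next block, with $\epsilon^Q$ in place of $\epsilon$.

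The polynomials converge uniformly on the polydisc. Their limits define an analytic map $h$ that is consistent with all answers and has a unique zero $x_*=(t_*,y_*)$ in $G$. On this problem the method makes exactly the queries above. Numbering them consecutively again, we have

$$
\tfrac{11}{10}\,|t_k-t_*|\ge|r(t_k)|\ge\epsilon_0^{\,Q^{\lceil k/L\rceil}}.
$$

Since $Q^{1/L}<\kappa$, the theorem follows. □

## 4. Application

We return to (1.1) and run Algorithm 2.3 on (1.2). The variable is $x=(t,y,z,s_u,s_l)$, and the complementary pairs are $(z^{(i)},s_l^{(i)})$. Upper-level constraints that are simple bounds are kept as bounds.

**Theorem 4.1.** *Let $f_u,g_u$ be $C^2$ and $f_l,g_l$ be $C^3$ on the whole space, all with subanalytic graphs. Suppose that $f_u$ is bounded below, and that $f_l$ and the components of $g_l$ are convex in $y$. For almost every $a$, the following hold.*

*(a) Every bounded run converges Q-quadratically to a point $x_*$, with the operation count of Theorem 3.1. Either $x_*$ is an infeasible M-stationary point of the constraint violation, or $(t_*,y_*)$ is feasible for (1.1) and $x_*$ is asymptotically M-stationary for (1.2).*

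*(b) Suppose also that the upper-level constraints are bounds on $t$. Suppose that at $x_*$ the matrix $\nabla^2_{yy}f_l$ is positive definite and the gradients $\nabla_yg_l^{(i)}$ with $s_l^{(i)}=0$ are linearly independent. Then $x_*$ is feasible and M-stationary.*

*(c) Let $(\bar t,\bar y)$ be any strict local minimizer of (1.1), and suppose that the lower-level problem at $\bar t$ has a Slater point. Let $S$ be the set of feasible points of (1.2) with $(t,y)=(\bar t,\bar y)$. Then Theorem 3.3 applies to $S$. Every run initialized as stated there converges Q-quadratically, and $(t_*,y_*)=(\bar t,\bar y)$.*

*Proof.* Assumptions A1 and A2 hold for (1.2). By convexity, the follower's KKT conditions imply its optimality. So (a) follows from Theorems 3.1 and 3.2.

For (b), we verify condition (i) of Theorem 3.2. Let $\gamma=\nabla h(x_*)(\lambda_1,\lambda_2)\in K(x_*)$, where $\lambda_1$ belongs to the stationarity equation and $\lambda_2$ to $g_l+s_l=0$. With $H=\nabla^2_{yy}(f_l+z^Tg_l)\succ0$, the blocks of $\gamma$ satisfy

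$$
\gamma_y=H\lambda_1+\nabla_yg_l\,\lambda_2=0,\qquad\gamma_z=\nabla_yg_l^T\lambda_1,\qquad\gamma_{s_l}=\lambda_2 .
$$

Membership in $K(x_*)$ gives $\gamma_z^T\gamma_{s_l}\ge0$. Hence $\lambda_1^TH\lambda_1=-\gamma_z^T\gamma_{s_l}\le0$, and $\lambda_1=0$. Also $\lambda_2^{(i)}=0$ whenever $s_l^{(i)}>0$. Linear independence then gives $\lambda_2=0$.

For (c), the Slater condition makes the follower's multiplier set nonempty and compact, so $S$ is nonempty and compact. Any other feasible point of (1.2) near $S$ projects to a feasible point of (1.1) that is close to $(\bar t,\bar y)$ and different from it. Its objective value is therefore larger. □

**Example.** Let the leader minimize $e^y$, and let the follower minimize the strictly convex function $y^4/4-t^2y$ over $y\in\mathbb R$. Problem (1.2) is

$$
\min\ e^y\quad\text{s.t.}\quad y^3-t^2=0 .
$$

Its unique minimizer is the origin, where the constraint gradient vanishes and the objective gradient does not. No multiplier exists there. So the rank assumption of [1] fails at the solution, and no local theorem that presupposes a KKT point applies. Theorem 4.1(c) nevertheless gives Q-quadratic convergence to the origin.

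## 5. Concluding remarks

Under A1–A3, and for almost every perturbation vector, an interior-point trust-region method can combine convergence from any interior starting point with a quadratic rate, however degenerate the problem is. Degeneracy affects the number of evaluations per iteration, and Theorem 3.4 shows that it must. Some structural assumption such as A1 is also needed. For $C^\infty$ equations with zeros of unrestricted multiplicity, bisection is already nearly optimal in one variable [23].

The results have three limits.

- They are asymptotic and assume exact arithmetic. We give no bound on the work before the quadratic phase. The constants in Algorithm 2.2 were chosen for the proof, and we make no claim about floating-point performance.
- From an arbitrary starting point, the limit is stationary in the sense of Theorem 3.2 and need not be a local minimizer. Even a local minimizer of (1.2) need not give one of (1.1) when the follower's multipliers are not unique [24].
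- The bilevel statements require a convex lower level.

The sharp dependence of the work per iteration on the degree of degeneracy remains open.
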